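# The fourth-root law: How many locations the Blahut-Arimoto mechanism reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location data are often obfuscated before collection and de-noised afterwards, and recovering their distribution requires an invertible obfuscation mechanism. Biswas and Palamidessi proposed the Blahut-Arimoto algorithm (BA) as a geo-indistinguishable mechanism and proved that each of its iterates is invertible. However, the optimality of BA is a property of its limit. In this paper, we ask for the rank of that limit, which is also the number of locations it can report. We draw the prior uniformly from all distributions on a fine grid of $m$ cells covering a large square of side $\ell$. We prove that the expected rank is of order $(\beta\ell)^{3/2}m^{1/4}$, where $\beta$ is the loss parameter. The upper bound extends to every finite planar map and every Dirichlet prior. Both bounds come from an exact formula for the expected rank, obtained by reading BA as a maximum likelihood estimator. As a consequence, the optimal mechanism typically cannot distinguish the true distribution from one that is far from it on the scale of the grid.

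## 1. Introduction

Users of location-based services can protect themselves by reporting a noisy location. The usual standard for the noise is *geo-indistinguishability* (geo-ind) [2]. The provider can still estimate the distribution of the true locations with the *iterative Bayesian update* (IBU) [3], which converges to a maximum likelihood estimate. That estimate is unique when the mechanism is invertible [4].

Biswas and Palamidessi [1] build their method PRIVIC on the *Blahut-Arimoto algorithm* (BA) [5, 6]. The limit of BA satisfies geo-ind [7] and optimizes the trade-off between mutual information and quality of service. They observe that the iterations of BA and IBU are dual, and they prove that BA gives an invertible matrix after any finite number of steps.

A limit of invertible matrices can be singular. So it is natural to ask: *how much of the rank survives in the optimal mechanism?* We show that, for a typical prior on a fine grid, very little does. On a fixed large map, multiplying the number of cells by sixteen only doubles the order of the rank.

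**Contributions.** The results of this paper are:

1. We give an exact formula for the expected rank of BA under a Dirichlet prior (Theorem 3.1).
2. We bound the expected rank on every finite planar map by the fourth root of the Dirichlet concentration, times a factor polynomial in the size of the map (Theorem 4.1).
3. We prove a matching lower bound for a uniformly random prior on a square grid (Theorem 4.2). To this end, we show that the optimal reproduction of a uniform source on a large square has an absolutely continuous part (Proposition 4.3).
4. We quantify the resulting loss of statistical utility (Corollary 5.1).

**Related Work.** It is classical that optimal reproductions can have small support. On the line, they are discrete for squared error unless the Shannon lower bound is tight [8], and they have been computed for a class of sources under absolute error [9]. Recent work treats a Cauchy fidelity [10] and the first change of support for Bregman losses [11]. These results do not count reproduction points for Euclidean distance in the plane.

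The optimization solved by BA is that of a nonparametric mixture likelihood. The general bound on its number of atoms is the number of data points [12], which here is the trivial bound $m$. Polyanskiy and Wu [13] obtain a logarithmic bound for one-dimensional Gaussian mixtures. Their argument counts zeros of analytic functions, whereas our kernel is two-dimensional and not smooth. Estimation rates under one-dimensional Laplace noise are studied in [14]. The closest analogue of our exponent is the effective dimension $n^{1/5}$ of univariate convex regression [15]. We know of no earlier sublinear bound in our setting.

We borrow several ideas. Counting active parameters by Stein's identity is known in shape-restricted regression [16] and for the lasso [17], and the Gamma form of the identity appears in [18]. Our upper bound uses chaining with a negative quadratic term, as in [19]. Proposition 4.3 adapts the energy method for higher-order free boundary problems [20] to a nonlocal equation, through a De Giorgi iteration.

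**Plan of the paper.** Section 2 recalls the preliminaries. Section 3 derives the rank formula from the duality between BA and IBU. Section 4 determines the rank in the plane. Section 5 discusses statistical utility and Section 6 concludes. Appendix A contains the proofs.

## 2. Preliminaries

Let $\mathcal X\subset\mathbb R^2$ consist of $m$ locations, let $\beta>0$, and put $K_{xy}=e^{-\beta|x-y|}$. The matrix $K$ is positive definite, hence invertible [1]. For a nonnegative vector or measure $c$, we write $|c|$ for its total mass. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1. The BA mechanism

**Definition 2.1** (Blahut-Arimoto algorithm [5]). A distribution $c$ on $\mathcal X$ defines the mechanism $\mathcal C^c_{xy}=c_yK_{xy}/(Kc)_x$. Given a full-support prior $\pi$, BA starts from a full-support $c_0$ and iterates $c_{t+1}=\pi\,\mathcal C^{c_t}$.

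**Definition 2.2** (Likelihood). For $G\in(0,\infty)^{\mathcal X}$ and $c\ge0$, let
$$\mathcal L_G(c)=\sum_xG_x\ln(Kc)_x-|c|.$$
This function is strictly concave. We write $c(G)$ for its maximizer and set $Z(G)=Kc(G)$.

The maximizer is characterized by
$$\sum_xG_xK_{xy}/Z_x(G)\le1\quad\text{for all }y,\text{ with equality if }c_y(G)>0.\tag{1}$$
Multiplying by $c_y(G)$ and summing gives $|c(G)|=|G|$. Also, $c(tG)=t\,c(G)$ for $t>0$.

*Remark 1.* BA converges to $c(\pi)$ [5, 6]. The limiting mechanism is
$$\hat{\mathcal C}=\operatorname{diag}(Z(\pi))^{-1}\,K\,\operatorname{diag}(c(\pi)).$$
Its rank, denoted by $r(\pi)$, is therefore the size of the support of $c(\pi)$.

### 2.2. Random priors

**Definition 2.3** (Dirichlet prior). Let $a\in(0,\infty)^{\mathcal X}$, and let $G_x$ be independent Gamma variables with shape $a_x$ and scale $1$. Then $\pi=G/|G|$ has law $\mathrm{Dir}(a)$, with mean $a/|a|$ and *concentration* $|a|$. For $a=\mathbf 1$, this is the uniform law on all priors.

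## 3. Rank and the duality between BA and IBU

IBU maximizes a likelihood, and by the duality of [1] so does BA, with the prior playing the role of the data. The rank is then the number of fitted parameters. The next theorem says that its expectation is exactly the amount by which the fit overstates the likelihood.

**Theorem 3.1.** *For $G$ and $\pi$ as in Definition 2.3,*
$$\mathbb E\,r(\pi)=\mathbb E\sum_x(G_x-a_x)\ln Z_x(G)=\mathbb E\big[\mathcal L_G(c(G))-\mathcal L_a(c(G))\big].$$

*Proof.* In Appendix A.

*Remark 2.* The proof uses only that $K$ is invertible and has positive entries. It applies to any distortion measure with this property.

## 4. The rank of BA in the plane

### 4.1. Arbitrary maps

Tile the plane by squares of side $1/(3\beta)$, which we call *tiles*. Let $M$ be the number of tiles that meet $\mathcal X$, and let $a(P)=\sum_{x\in P}a_x$.

**Theorem 4.1.** *For every finite $\mathcal X\subset\mathbb R^2$, every $a$, and $\pi\sim\mathrm{Dir}(a)$,*
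$$\mathbb E\,r(\pi)\lesssim\sum_{P:\,P\cap\mathcal X\neq\emptyset}\big(1+a(P)^{1/4}\big)\le M+M^{3/4}|a|^{1/4}.$$

*Proof.* In Appendix A.

The number of locations does not appear. For instance, a prior drawn from a Dirichlet posterior with concentration $n$ gives expected rank $O(n^{1/4})$ on a fixed region, however fine the grid.

*Remark 3.* The bound cannot hold for every individual prior. For collinear locations, $w=K^{-1}\mathbf 1$ has positive entries [21]. By (1), the prior proportional to $w_x(K\mathbf 1)_x$ then has rank $m$.

### 4.2. Square grids

Divide a square of side $\ell$ into $m$ square cells of side $h=\ell/\sqrt m$, and let $\mathcal X$ be the set of their centers.

**Theorem 4.2.** *There are absolute constants $\ell_0,h_0>0$ such that, if $\beta\ell\ge\ell_0$, $\beta h\le h_0$ and $\pi$ is uniformly random, then*
$$\mathbb E\,r(\pi)\asymp(\beta\ell)^{3/2}m^{1/4}=(\beta h)^{3/2}\,m.$$

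*Proof.* In Appendix A.

The exponent has a simple heuristic explanation. An oscillation of $c$ at scale $\rho$ changes $Kc$ by a relative amount $(\beta\rho)^3$. A random prior fluctuates at that scale by a relative amount $h/\rho$. The two balance at $\rho=\beta^{-3/4}h^{1/4}$, and BA keeps about one location per square of this side.

For the lower bound, the optimal $c$ for the mean prior must be spread out enough to accommodate such oscillations. We prove this in the continuum. Take $\beta=1$, and let $\kappa$ be $e^{-|x|}$ normalized to have integral one.

**Proposition 4.3.** *Let $\Omega'\subseteq\Omega$ be concentric closed squares of sides $\ell-h$ and $\ell$, where $0\le h\le1$ and $\ell\ge\ell_0$. Let $c^*$ maximize $\int_\Omega\ln(\kappa*c)-|c|$ over finite nonnegative measures on $\Omega'$. Then $\kappa*c^*\asymp1$ on $\Omega$. Moreover, $c^*$ is at least half of Lebesgue measure on each of $\gtrsim\ell^2$ disjoint unit discs.*

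*Proof.* In Appendix A.

## 5. Statistical utility of the optimal mechanism

As in [1], we compare distributions by the earth mover's distance (EMD).

**Corollary 5.1.** *In the setting of Theorem 4.2, with $h_0$ small enough, the following holds with probability at least $0.9$. There is a distribution $\theta$ on $\mathcal X$ such that*
$$\theta\hat{\mathcal C}=\pi\hat{\mathcal C}\qquad\text{and}\qquad\mathrm{EMD}(\theta,\pi)\gtrsim\beta^{-3/4}h^{1/4}.$$

*Proof.* In Appendix A.

Thus $\theta$ and $\pi$ have the same likelihood for any number of reports, although their distance is $\gtrsim(\beta h)^{-3/4}$ cell widths.

This is consistent with the invertibility theorem of [1], which concerns finite iterates. It shows that the guarantee is not uniform in the number of iterations. As BA converges, the last $m-r(\pi)$ singular values of its iterates tend to zero, and so does the total variation distance between the report distributions of $\theta$ and $\pi$.

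## 6. Conclusion

We have determined the expected rank of the optimal BA mechanism for a uniformly random prior on a fine grid of a large square, up to absolute constants. It grows as the fourth root of the number of cells. The invertibility on which PRIVIC relies therefore typically comes from stopping BA early.

Three limitations remain. We have not computed the constants, so the theorems give no numerical prediction for the grids used in [1]. For $\beta\ell<\ell_0$ we prove only an upper bound. Finally, our priors are Dirichlet draws, and we do not prove the analogous law for empirical distributions or for the estimates produced inside PRIVIC.

## Appendix A. Proofs

We rescale distances so that $\beta=1$, and put $\varphi(t)=e^t-1-t$. For every nonzero finite measure $c\ge0$, the function $\ln(\kappa*c)$ is 1-Lipschitz, by the triangle inequality. We use three standard facts.

* **(F1)** $\hat\kappa(\xi)=(1+|\xi|^2)^{-3/2}$. Thus $L=(1-\Delta)^{3/2}$ inverts convolution with $\kappa$, and $L1=1$. We take $\|g\|_{H^3}=\|Lg\|_2$.
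* **(F2)** Away from the origin, the kernel of $L$ is a smooth function whose derivatives of order $k$ are $O(|x|^{-5-k})$ [22, Ch. VI, §4].
* **(F3)** On a fixed disc, the unit ball of the Besov space $B^3_{1,\infty}$ can be covered by $\exp(C\delta^{-2/3})$ balls of radius $\delta\le1$ in the supremum norm [23, §3.3]. Moreover $\kappa\in B^3_{1,\infty}(\mathbb R^2)$, since $\delta_0\in B^0_{1,\infty}$ and $L^{-1}$ raises smoothness by three.

### A.1. Proof of Theorem 3.1

For $G$ in a compact subset of $(0,\infty)^{\mathcal X}$, the functions $\mathcal L_G$ are uniformly strongly concave on bounded sets. At the maximizers, $Z$ is bounded away from zero. Comparing the optimality conditions at two values of $G$ shows that $c(G)$ is locally Lipschitz, hence differentiable almost everywhere.

Fix a point of differentiability, and let $S$ be the support of $c(G)$. For $y\notin S$, the nonnegative function $c_y$ is at a minimum, so its gradient vanishes. For $y\in S$, equality in (1) holds in a neighborhood. Put
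$$b_x=(K_{xy}/Z_x)_{y\in S},\qquad H=\sum_xG_xb_xb_x^{\mathsf T}.$$
The matrix $H$ is positive definite because $K$ is invertible. Differentiating the equalities in (1) with respect to $G_x$ gives $H\,\partial_xc_S=b_x$. Hence $\partial_x\ln Z_x=b_x^{\mathsf T}H^{-1}b_x\ge0$, and
$$\sum_xG_x\,\partial_x\ln Z_x=\operatorname{tr}(H^{-1}H)=|S|.$$

The density $p$ of $G_x$ satisfies $(tp(t))'=(a_x-t)p(t)$. Integration by parts gives
$$\mathbb E[G_x\,\partial_x\ln Z_x]=\mathbb E[(G_x-a_x)\ln Z_x].$$
The boundary terms vanish, and the right side is finite, because $\ln Z_x$ differs from $\ln|G|$ by at most $\operatorname{diam}\mathcal X$. Summing over $x$ gives the first equality. The second is the definition of $\mathcal L$. ∎

### A.2. Proof of Theorem 4.1

*Step 1: splitting into tiles.* Put $g_x=\ln(Z_x(G)/Z_x(a))$ and $T=\langle G-a,g\rangle$. By Theorem 3.1, $\mathbb ET=\mathbb E\,r(\pi)$.

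Multiply (1) at $a$ by $c_y(G)$ and sum over $y$. Then do the same with $a$ and $G$ exchanged. This gives
$$\sum_xa_xe^{g_x}\le|G|,\qquad\sum_xG_xe^{-g_x}\le|a|.$$
Therefore $\sum_x[a_x\varphi(g_x)+G_x\varphi(-g_x)]\le T$, and so $T\le\sum_PT_P$, where
$$T_P=\sum_{x\in P}\big[2(G_x-a_x)g_x-a_x\varphi(g_x)-G_x\varphi(-g_x)\big].$$
Fix a tile $P$ that meets $\mathcal X$, and restrict all sums to it. Put $A=\sum a_x$ and $N=\sum G_x$. It suffices to show $\mathbb ET_P\lesssim1+A^{1/4}$.

*Step 2: removing the mean.* Write $g=b+f$, where $b$ is constant and $\sum a_xf_x=0$. Since $g$ is 2-Lipschitz, $|f|\le1$ on $P$. We have
$$\sum a_x\varphi(g_x)=A\varphi(b)+e^b\sum a_x\varphi(f_x).$$
We use $\varphi(t)\ge t^2/3$ for $|t|\le1$, $\varphi(t)\ge t^2/4$ for $t\ge-2$, and $\varphi(t)\ge|t|/2$ for $t<-2$. These give $T_P\le U+V$, where
$$U=2\langle G-a,f\rangle-\tfrac1{25}\sum a_xf_x^2$$
and
$$V=\begin{cases}2(N-A)b-Ab^2/4,&b\ge-2,\\ 2(A-N)|b|-A|b|/4-N\varphi(|b|-1),&b<-2.\end{cases}$$

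In the first case, $V\le4(N-A)^2/A$, which has expectation $4$. In the second case, $V\le0$ unless $N<7A/8$. When $N<7A/8$,
$$V\le2A+\sup_s\,[2As-N\varphi(s)]\le3A\ln\frac{3A}N\lesssim A\Big(\frac NA-1-\ln\frac NA\Big).$$
The last expression is always nonnegative. Its expectation is at most $1$, by the digamma inequality $\mathbb E\ln N\ge\ln A-1/A$. Hence $\mathbb EV\lesssim1$.

*Step 3: entropy.* Let $x_P$ be the center of $P$. For any nonzero $c\ge0$, the function $(\kappa*c)/(\kappa*c)(x_P)$ is a convex combination of the functions
$$x\mapsto e^{|x_P-y|-|x-y|}.$$
These are uniformly bounded in $B^3_{1,\infty}$ on the unit disc around $x_P$. For $|y-x_P|\le3$ this follows from (F3), and for the other $y$ they are uniformly bounded in $C^4$. Their values on $P$ lie in $[e^{-1},e]$.

Taking logarithms, subtracting the fixed function $\ln Z(a)$, and centering preserve the covering bound of (F3) up to constants. So $f$ lies in a deterministic class $\mathcal F$, bounded by $1$, that has $\delta$-nets of size $\exp(C\delta^{-2/3})$ in the supremum norm.

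*Step 4: chaining.* For deterministic $f$ with $|\lambda|\|f\|_\infty\le1/2$, the Gamma moment generating function gives
$$\ln\mathbb E\,e^{\lambda\langle G-a,f\rangle}\le\lambda^2\sum a_xf_x^2.\tag{2}$$
Let $\delta_j=2^{-j}\min(1,A^{-3/8})$ and $H_j=C\delta_j^{-2/3}$. Let $f_j$ be the point nearest to $f$ in a $\delta_j$-net contained in $\mathcal F$. Then
$$U\le\Big[2\langle G-a,f_0\rangle-\tfrac1{50}\sum a_xf_{0,x}^2\Big]+A\delta_0^2+2\sum_{j\ge0}\langle G-a,f_{j+1}-f_j\rangle.$$

By (2), for each fixed $f_0$ the bracket has exponential moment at most $1$ at parameter $1/200$. Its maximum over the net thus has expectation at most $200H_0$.

The $j$-th difference has norm at most $2\delta_j$ and takes at most $e^{2H_{j+1}}$ values. By (2), the maximum of the corresponding term has expectation $\lesssim\delta_j(\sqrt{AH_j}+H_j)$. Summing,
$$\mathbb EU\lesssim\delta_0^{-2/3}+A\delta_0^2+\sqrt A\,\delta_0^{2/3}+\delta_0^{1/3}\lesssim1+A^{1/4}.$$
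This proves the first inequality of the theorem. The second is Hölder's inequality. ∎

### A.3. Proof of Proposition 4.3

A maximizer exists by scaling and weak compactness, and $|c^*|=\ell^2$. Put
$$Z=\kappa*c^*,\qquad w=\mathbf 1_\Omega/Z,\qquad u=\kappa*w.$$
As in (1), $u\le1$ on $\Omega'$, and $u=1$ on the support of $c^*$.

*Step 1: global bounds.* For $x\in\Omega$, choose $y\in\Omega'$ within distance $1$. Since $\ln Z$ is Lipschitz, $w(x)\lesssim u(y)\le1$. So $w\lesssim1$.

If $y$ is in the support of $c^*$, then $u(y)=1$ and $w\lesssim1$ force $w\ge1/2$ at some point within a bounded distance of $y$. Hence $Z(y)\lesssim1$. It follows that $c^*$ gives bounded mass to every unit disc, and so $Z\lesssim1$ on $\mathbb R^2$. This proves the first claim.

*Step 2: many nearly flat discs.* Comparing $c^*$ with Lebesgue measure on $\Omega'$ gives $\int_\Omega\ln Z\ge-C\ell$. Also $\int_\Omega Z\le\ell^2$. Therefore
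$$\int_\Omega\varphi(\ln Z)\lesssim\ell.$$
Fix a large absolute constant $R$, to be chosen below. Call a disc of radius $R$ in $\Omega'$ *flat* if $|Z-1|\le1/R$ on it. As $\ln Z$ is Lipschitz, a disc that is not flat contributes $\gtrsim R^{-4}$ to the integral. For $\ell_0$ large, there are thus $\gtrsim\ell^2/R^2$ disjoint flat discs.

It remains to show that, on the unit disc at the center of a flat disc, $c^*$ is at least half of Lebesgue measure. Place the origin at that center, and write $B_s$ for the disc of radius $s$.

*Step 3: set-up.* Put $f=1-w$ and $v=1-u=\kappa*f$. Then:

* $Lv=f$, and $v\ge0$ on $B_R$;
* $v=0$ on the support of $c^*$;
* $|f|\lesssim1$ everywhere, and $|f|\le2/R$ on $B_R$.

Choose a smooth $\Phi$ such that $\Phi(t)=t/(1-t)$ for $|t|\le1/4$, $1/2\le\Phi'\le2$, and all higher derivatives are bounded. Then $Z=1+\Phi(f)+q$, where $q$ is bounded and vanishes on $B_R$.

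Let $\|g\|_*=\sup_x\int_{|z-x|\le1}|g(z)|\,dz$. By (F2), if $g=0$ on $B_{s+t}$, then
$$\|Lg\|_{C^4(B_s)}\lesssim(t^{-9}+t^{-3})\|g\|_*.\tag{3}$$
Also $\|Lg\|_\infty\lesssim\|g\|_{C^4}$, because $L=(1-\Delta)^{-1/2}(1-\Delta)^2$ and the first factor is convolution with a probability density. Splitting $g$ with a cutoff, we get for $t\le1$
$$\|Lg\|_{L^\infty(B_s)}\lesssim t^{-9}\big(\|g\|_{C^4(B_{s+t})}+\|g\|_*\big).\tag{4}$$

Take smooth cutoffs $0\le\psi_j\le1$ that equal $1$ on $B_{1+4^{-j}}$, are supported in $B_{1+2\cdot4^{-j}}$, and have $k$-th derivatives $O(4^{jk})$. Let $B_j'$ and $B_j''$ be the discs of radii $1+\frac344^{-j}$ and $1+\frac124^{-j}$. Then $\psi_{j+1}$ is supported in $B_j''$. Define
$$v_j=\psi_jv\ge0,\qquad E_j=\|v_j\|_1+\|Lv_j\|_2^2,\qquad s_j=f-Lv_j=L(v-v_j).$$
Define also $D_0=\Phi(s_0)+q$ and $D_i=\Phi(s_i)-\Phi(s_{i-1})$ for $i\ge1$. By telescoping and the mean value theorem,
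$$Z=1+\sum_{i=0}^jD_i+\alpha_j\,Lv_j,\qquad\tfrac12\le\alpha_j(x)\le2.\tag{5}$$

We record the initial bounds. We have $|v|\lesssim1/R$ on $B_{R/2}$ and $|v|\lesssim1$ everywhere. The function $\kappa*(f\mathbf 1_{B_4})$ has $H^3$ norm $\lesssim1/R$, and the rest of $v$ has $C^3(B_3)$ norm $\lesssim1/R$. Thus $E_0\lesssim1/R$.

Applying (3) separately to the parts of $v-v_0$ inside and outside $B_{R/2}$ gives $\|s_0\|_{C^4(B_0')}\lesssim1/R$. Moreover, $\|D_0\mathbf 1_{B_R}\|_*\lesssim1/R$ and $\|D_0\|_*\lesssim1$. Applying (4) to the part of $D_0$ inside $B_R$, and (3) to the rest, gives $|LD_0|\lesssim1/R$ on $B_0''$.

*Step 4: iteration.* We choose $\vartheta$ small, then $\varepsilon$ small, then $R$ large, and prove by induction that $E_j\le\varepsilon\vartheta^j$. The case $j=0$ follows from Step 3. Assume the bound up to $j$.

Let $1\le i\le j$. The function $v_{i-1}-v_i$ lies between $0$ and $v_{i-1}$, and it vanishes on $B_{1+4^{-i}}$. By (3) and the definition of $E_i$, the difference $s_i-s_{i-1}=L(v_{i-1}-v_i)$ satisfies
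$$\|s_i-s_{i-1}\|_{C^4(B_i')}+\|s_i-s_{i-1}\|_2\le C^i\sqrt{\varepsilon\vartheta^{i-1}}.$$
Summing shows that $\|s_i\|_{C^4(B_i')}\le1$ for all $i\le j$. By the chain rule, $D_i$ obeys the same bound as $s_i-s_{i-1}$, with a larger $C$. By (4), so does $\|LD_i\|_{L^\infty(B_i'')}$. With our choice of constants,
$$\sum_{i=0}^j|LD_i|\le\tfrac12\quad\text{on }B_j''.$$

Let $\tau\in H^3$ be nonnegative and supported in $B_j''$. Then $L\tau\in L^1\cap L^2$ and $\tau=\kappa*L\tau$. Pairing (5) with $L\tau$, and moving $L$ onto $1$ and onto each $D_i$, gives
$$\int\tau\,dc^*=\int Z\,L\tau\ge\tfrac12\int\tau+\int\alpha_j\,Lv_j\,L\tau.\tag{6}$$

Put $\psi=\psi_{j+1}$ and take $\tau=v_{j+1}=\psi v_j$. The left side of (6) is then zero. Write
$$Lv_{j+1}=\psi Lv_j+[L,\psi]v_j.$$
With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, we have $|\langle\xi\rangle^3-\langle\xi'\rangle^3|\lesssim\langle\xi-\xi'\rangle^3\langle\xi'\rangle^2$. Young's inequality on the Fourier side therefore gives
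$$\|[L,\psi]v_j\|_2\le C^{j+1}\|v_j\|_{H^2}.$$
Since $\psi\ge\psi^2$, inequality (6) yields
$$\tfrac12\|v_{j+1}\|_1+\tfrac12\|\psi Lv_j\|_2^2\le C^{j+1}\|v_j\|_{H^2}\|v_j\|_{H^3},$$
and hence $E_{j+1}\le C^{j+1}\|v_j\|_{H^2}\|v_j\|_{H^3}$.

Splitting frequencies at $\langle\xi\rangle=t$ gives
$$\|v_j\|_{H^2}^2\lesssim t^6\|v_j\|_1^2+t^{-2}\|v_j\|_{H^3}^2.$$
Taking $t=E_j^{-1/8}$, we obtain $\|v_j\|_{H^2}\lesssim E_j^{5/8}$. Thus
$$E_{j+1}\le C^{j+1}E_j^{9/8}.$$
This is at most $\varepsilon\vartheta^{j+1}$ when $C\vartheta^{1/8}\le1$ and $C\varepsilon^{1/8}\le\vartheta$. The induction is complete.

Finally, apply (6) to any nonnegative $\tau\in C_c^\infty(B_1)$ and let $j\to\infty$. Since $\|Lv_j\|_2\to0$, we get $\int\tau\,dc^*\ge\frac12\int\tau$. ∎

### A.4. Proof of Theorem 4.2

Here $a=\mathbf 1$ and $M\lesssim\ell^2\le m$, so the upper bound follows from Theorem 4.1. We prove the lower bound.

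For a measure $c$ on the grid, put
$$\Lambda_G(c)=h^2\sum_xG_x\ln(\kappa*c)(x)-|c|.$$
After rescaling $c$, this is $h^2\mathcal L_G$ plus a constant multiple of $|G|$. Since $\mathbb E|G|=m$, Theorem 3.1 gives
$$h^2\,\mathbb E\,r(\pi)\ge\mathbb E\max\Lambda_G-\max\Lambda_{\mathbf 1}.\tag{7}$$

Let $\Omega$ be the square and $\Omega'$ the convex hull of the grid. Take $c^*$ from Proposition 4.3, and put
$$Z^*=\kappa*c^*,\qquad w=1/Z^*\text{ on }\Omega,\qquad V^*=\int_\Omega\ln Z^*-\ell^2.$$
On $\Omega$, we have $w\asymp1$ and $|\nabla w|\lesssim1$.

Let $\omega(z)=e^{-|z|}(1+(|z|+h)^{-1})$, and set $\nabla\kappa(0)=0$. For $|z'|\le2h$,
$$|\kappa(z+z')-\kappa(z)-z'\cdot\nabla\kappa(z)|\lesssim h^2\omega(z).\tag{8}$$
This follows from Taylor's theorem when $|z|\ge4h$, and from the Lipschitz bound otherwise. Also, $h^2\sum_x\omega(x-y)\lesssim1$ for every $y$.

*Step 1: the mean prior.* Let $w_x$ be the average of $w$ on the cell of $x$. As $w$ is Lipschitz, its first moment about $x$ on that cell is $O(h^4)$. By (8), for every grid point $y$,
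$$h^2\sum_xw_x\kappa(x-y)\le\int_\Omega w(z)\kappa(z-y)\,dz+Ch^2\le1+Ch^2.$$
Now use $\ln t\le w_xt-1-\ln w_x$, and Jensen's inequality for $\ln w_x$. The maximizer of $\Lambda_{\mathbf 1}$ has mass $\ell^2$, so
$$\max\Lambda_{\mathbf 1}\le V^*+Ch^2\ell^2.\tag{9}$$

*Step 2: fitting the noise.* Let $n=\lceil h^{-3/4}\rceil$ and $\rho=4nh\asymp h^{1/4}$. The discs of Proposition 4.3 contain $J\gtrsim\ell^2/\rho^2$ disjoint blocks $Q$, each made of $4n\times4n$ cells.

Divide each block into $4\times4$ equal squares. Let $p_Q$ take the values $(1,-1,-1,1)\otimes(1,-1,-1,1)$ on them, and let it be zero outside $Q$. The Fourier transform of this pattern vanishes to order four at the origin. By (F1), Plancherel's theorem and scaling,
$$\|\kappa*p_Q\|_2^2\lesssim\rho^8,\qquad\int p_Q\,(\kappa*p_Q)\gtrsim\rho^5.$$
Since $\|p_Q\|_2=\rho$, replacing $w$ by its value at the center of $Q$ changes the next integral by $O(\rho^6)$. So for $h_0$ small,
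$$\int w\,p_Q\,(\kappa*p_Q)\gtrsim\rho^5.$$

Let $\sigma_Q$ be the sign of $\sum_xp_Q(x)G_x$. These signs are independent and symmetric. By exchangeability, $\mathbb E[\sigma_QG_x]=\gamma\,p_Q(x)$ for all $x$, where
$$\gamma=\frac1{16n^2}\,\mathbb E\Big|\sum_xp_Q(x)G_x\Big|\gtrsim\frac1n\asymp\frac h\rho.$$
The inequality follows by comparing the second and fourth moments of the sum. For $Q\ne Q'$ we have $\mathbb E[G_x\sigma_Q\sigma_{Q'}]=0$, because one of the two blocks does not contain $x$.

For $0<t\le1/4$, define the measure
$$c=c^*+t\sum_Q\sigma_Q\,p_Q(z)\,dz.$$
It has mass $\ell^2$ and lies between $c^*/2$ and $3c^*/2$. Put $Z=\kappa*c$, and extend $G$ to a function that is constant on cells. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\mathbb E\int_\Omega G\ln Z\ge\int_\Omega\ln Z^*+\sum_Q\Big[t\gamma\int w\,p_Q(\kappa*p_Q)-Ct^2\|\kappa*p_Q\|_2^2\Big].$$
Each bracket is at least $C^{-1}th\rho^4-Ct^2\rho^8$. Since $\rho^4\asymp h$, this is $\gtrsim h^2$ for a small absolute constant $t$.

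*Step 3: rounding to the grid.* Split the mass of $c$ at each $y\in\Omega'$ among the four surrounding grid points, preserving its barycenter. Call the result $c'$.

By (8), both $(\kappa*c')(x)$ and the average of $Z$ on the cell of $x$ differ from $Z(x)$ by $O(h^2(\omega*c^*)(x))$. Both are $\gtrsim1$. By Jensen's inequality,
$$h^2\ln(\kappa*c')(x)\ge\int_{\text{cell of }x}\ln Z-Ch^4(\omega*c^*)(x).$$
The error terms are deterministic, and their sum is $O(h^2\ell^2)$. Multiplying by $G_x$, summing, and using Step 2,
$$\mathbb E\max\Lambda_G\ge\mathbb E\,\Lambda_G(c')\ge V^*+C^{-1}Jh^2-Ch^2\ell^2.$$

Together with (7) and (9), this gives
$$\mathbb E\,r(\pi)\ge C^{-1}J-C\ell^2\gtrsim\ell^2h^{-1/2}=\ell^{3/2}m^{1/4}$$
for $h_0$ small enough. ∎

### A.5. Proof of Corollary 5.1

We have $\mathbb E\sum_x\pi_x^2=2/(m+1)$. By Theorem 4.2 and Markov's inequality, with probability at least $0.9$,
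$$r(\pi)\le k:=Cmh^{3/2}\qquad\text{and}\qquad\sum_x\pi_x^2\le40/m.$$
For $h_0$ small, $k\le m/400$.

The set $\{\theta\ge0:\theta\hat{\mathcal C}=\pi\hat{\mathcal C}\}$ is a nonempty polytope of distributions, defined by $r(\pi)$ independent equations. It has a vertex $\theta$ supported on at most $k$ locations.

Put $t=\ell/(100\sqrt k)$. At most $k(2t/h+1)^2\le m/160$ locations lie within distance $t$ of the support of $\theta$. By the Cauchy-Schwarz inequality, they carry $\pi$-mass at most $1/2$. Hence $\mathrm{EMD}(\theta,\pi)\ge t/2\gtrsim h^{1/4}$. Restoring $\beta$ gives the claim. ∎
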